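# Near-Optimal Deterministic BFT Consensus Time on Every Link-Capacitated Topology

Claude

*Autonomous unpublished manuscript*

## Abstract

The time to reach BFT (Byzantine Fault Tolerant) consensus depends on the network and on the number of faults. Performance models estimate this time for particular protocols. But how fast can *any* protocol be on a given topology? And can one protocol be that fast without knowing how many validators have failed?

This paper answers both questions, up to polylogarithmic factors, for deterministic protocols. The network is a known undirected graph with link rates. A round takes a fixed latency $\delta$, plus the time to clear the most congested link. Let $c(S)$ be the minimum cut around a set $S$ of validators, and
$$\Psi(m)=(m+1)\delta+\max_S\frac{\max\{m+1,\ |S|(m+2-|S|)\}}{c(S)} .$$
Every protocol needs time $\Psi(m)/3$ in some synchronous run with at most $m$ faults. Conversely, each topology has one partially synchronous protocol, with optimal resilience, that nearly meets this bound in synchronous runs for all $m$ at once. It loses a factor $O(\log n)$ on a tree with $n$ validators, and a factor polylogarithmic in the network size otherwise. The protocol uses synchronized clocks, ideal aggregate signatures and a fixed traffic filter at the edge switches. We also derive bounds for Dragonfly and Folded-Clos networks with rate-limited switches.

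## 1 Introduction

The validators of a blockchain share a physical network, and their messages compete for it. Chan, Tay and Yen [1] used bottleneck analysis to model this competition for two protocols, HotStuff [2] and IBFT [3]. Suppose $n$ validators tolerate $f$ faults, and each processes $r_v$ messages per unit time. With no faults and a fast network, they estimate the consensus time as $(4n-f+4)/r_v$ for HotStuff and $(2n+1)/r_v$ for IBFT. On a Dragonfly or Folded-Clos, either protocol can be the faster one. Crashed leaders add a term that depends on a timer. Byzantine faults are outside their model.

If the better protocol changes with the topology, what is the best possible time on a given topology? Which bottlenecks belong to a protocol, and which belong to consensus itself? How much must each fault cost?

We show that one expression answers these questions. Let $V$ be the set of validators. For $S\subset V$, let $c(S)$ be the least total rate of a set of links that separates $S$ from $V\setminus S$. Define
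$$w_m(k)=\max\{m+1,\ k(m+2-k)\},\qquad \Phi(m)=\max_{\emptyset\ne S\subsetneq V}\frac{w_m(|S|)}{c(S)},\qquad \Psi(m)=(m+1)\delta+\Phi(m). \tag{1}$$
Here $\delta$ is the latency of a round, and $m\le f$ bounds the number of faults that actually occur.

For example, consider a rack of $k$ validators behind one uplink. While $m<k$, the rack has a correct member, and Eqn. (1) charges the uplink only $m+1$ messages. Once $m\ge 2k$, it charges more than $km/2$. By contrast, one all-to-all phase of IBFT puts $2k(n-k)$ messages on that uplink, whatever the number of faults.

This paper makes three contributions, all for deterministic protocols in the round model of Sec. 3.

1. On every topology, every protocol needs time $\Psi(m)/3$ in some synchronous run with at most $m$ faults (Theorem 1).
2. Every topology has a protocol that tolerates $f<n/3$ Byzantine faults under partial synchrony and nearly meets this bound in synchronous runs, without knowing $m$. Its time is $O(\log n)\,\Psi(m)$ on a tree (Theorem 2), and $O(\log n\,\log^2N\,\log\log N)\,\Psi(m)$ on any network of $N$ nodes (Theorem 3). It needs synchronized clocks, aggregate signatures and a fixed traffic filter.
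3. On a Dragonfly or Folded-Clos with rate-limited switches, we determine the optimal time within a factor $O(\log n)$, provided each edge switch has $O(m+1)$ validators (Theorem 4).

The main step is a structural result for trees (Lemmas 2 and 3). The cut inequalities behind $\Phi(m)$ suffice to cover the validators with overlapping *teams* of exactly $m+1$ members, so that all teams can simultaneously do an internal all-to-all exchange with congestion $O(\Phi(m))$. Each team has a correct member, so it is a reliable relay. The exact size matters: in the rack example, doubling $m$ can multiply the uplink term by a factor of order $k$.

Sec. 2 reviews related work and Sec. 3 fixes the model. Sec. 4 proves the lower bound. Sec. 5 builds the protocol for trees, and Sec. 6 carries it to other topologies. Sec. 7 lists some conclusions and limitations.

## 2 Related Work

The classical lower bounds ignore the topology. Deterministic consensus needs $f+1$ rounds [4, 5] and $\Omega(f^2)$ messages [6]. The first case of our Lemma 1 adapts the isolation argument of Dolev and Reischuk [6]. What we add is that the messages cross a prescribed cut, and do so before the last decision.

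Adaptive protocols have costs that depend on the actual number of faults. Constantinescu et al. [7] and Dufay et al. [8] obtain optimal or near-optimal message and round counts together. However, their leaders exchange messages with a whole quorum. When $f=\Theta(n)$, this takes time $\Omega(n/r_v)$ even without faults.

Other protocols balance the load. Chlebus et al. [9] obtain time $O(f+\log n)$ for crash faults, for a range of $f$, when a node handles one message per step. Their Byzantine algorithm does not have this property. Kauri [10] aggregates votes over a tree, but a faulty internal node can force a change of tree. Handel [11] aggregates signatures over a binary hierarchy, as we do. Boyle et al. [12] get polylogarithmic load from randomly chosen committees and succinct aggregate signatures. Randomized protocols are not subject to our lower bound.

Link capacities have mainly been studied for their effect on throughput with long values [13, 14]. Hellings and Sadoghi [15] bound the number of messages needed to pass a value between two given clusters, and we use their idea of pairing senders with receivers. Optimality on every topology has been studied for fault-free tasks [16, 17]. We know of no earlier result of that kind for BFT consensus time.

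Our protocol also uses several known tools:

- the locking rule of Dwork et al. [18] and Tendermint [19];
- recursive agreement [20, 21], with an order-statistic test like that used for median validity [22];
- the Lovász–Cherkassky theorem [23, 24];
- the tree decompositions of Räcke [25] and Harrelson et al. [26].

## 3 Preliminaries

### 3.1 BFT Protocols

There are $n\ge 3f+1$ validators, where $f\ge1$. Each has an input bit. A consensus protocol must guarantee the following whenever at most $f$ validators are faulty.

- *Agreement:* correct validators do not decide differently.
- *Validity:* if all correct validators have the same input, they decide no other value.
- *Termination:* every correct validator decides.

Validators proceed in lock-step *rounds*. In a round they send messages, receive messages, and possibly decide. They may keep sending after they decide. Protocols are deterministic: a validator's actions depend only on its setup, its input, the round number and the messages it has received.

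A round is *timely* if every message sent in it by a correct validator arrives in it. A run is timely (or synchronous) if all its rounds are. Under partial synchrony, finitely many rounds may be untimely, and their messages may be lost [18].

A faulty validator behaves arbitrarily, except that it cannot impersonate a correct one or forge its signature. In particular, it may *spoil* a message that it sends, say with a bad checksum. The network carries a spoiled message, but the recipient never sees it.

Our protocol uses *certificates*. A certificate for a statement $M$ on a set $A\subseteq V$, with *count* $x$, proves that at least $x$ members of $A$ have signed $M$. Faulty validators are regarded as signing everything. A certificate can be formed from individual signatures. It can also be formed by merging certificates for $M$ on two disjoint sets, which adds their counts. All sets $A$ that we use are fixed in advance.

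We treat certificates as ideal objects, and each message of our protocol holds $O(1)$ of them. They can be implemented by a multisignature with a bitmap of signers, or compressed with succinct proofs [11, 12]. The lower bound allows messages of any size.

### 3.2 Network Topology

A topology is a connected undirected graph with $N$ nodes, known to the protocol. Each validator is a node of degree 1. The other nodes are *switches*, which only forward messages and never fail. An *edge switch* is one with validators attached.

Link $e$ carries $r_e>0$ messages per unit time, counting both directions. A validator's processing rate is modeled by the rate of its link. The "clique" of [1], where only validator processing matters, is therefore a star with link rate $r_v$.

For a collection $D$ of messages, the *congestion* $\mathrm{cong}(D)$ is the least $\tau$ such that $D$ can be routed with at most $\tau r_e$ messages on each link $e$. Traffic may be split over several paths.

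### 3.3 Performance

A round in which the messages $D$ are sent takes time $\delta+\mathrm{cong}(D)$, where $\delta\ge0$. This is a bulk-synchronous cost [27]. It formalizes the barrier analysis of [1], where the busiest resource determines the length of each phase.

Unlimited flooding would stall any protocol. A protocol may therefore give the edge switches a fixed *filter*, which limits the number of messages for each round, sender and recipient. The filter must pass anything that the protocol's code can send in that round.

The *consensus time* $T^{\mathcal P}(m)$ of protocol $\mathcal P$ is the worst-case time until all correct validators have decided, over timely runs with at most $m$ faults.

Our lower bound does not use flooding: its faulty validators only omit, ignore or spoil messages. Our protocol has a fixed message pattern, which serves as its filter, and we charge it for the whole pattern. Its round lengths are thus known in advance, and synchronized clocks suffice to implement the rounds.

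## 4 Any Topology: Lower Bound

Fix $m\le f$ and a protocol $\mathcal P$. In this section, $\mathcal P$ need only be correct in timely runs with at most $m$ faults. Let $\bar S=V\setminus S$, and say that a message *crosses* if it is sent between $S$ and $\bar S$.

**Lemma 1.** *For each nonempty $S\subsetneq V$, there is a timely run with at most $m$ faults in which at least $w_m(|S|)/2$ messages cross by the end of the round of the last correct decision.*

*Proof.* Let $k=|S|$.

*Case 1: $k\le m$.* Put $j=m+1-k$, so $w_m(k)=k(j+1)$. The *deaf behavior* of $p\in S$ is what $p$ does with input 0 if it never receives a message. It decides at most one value there. So there are a bit $b$ and a set $S'\subseteq S$, with $|S'|\ge k/2$, such that no member of $S'$ decides $b$ in its deaf behavior.

In run $E$, the validators of $\bar S$ are correct and have input $b$. The validators of $S$ are faulty and follow their deaf behaviors. By validity, $\bar S$ can only decide $b$.

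For $p\in S'$, let $R_p$ be the first round of $E$ by whose end $j+1$ distinct members of $\bar S$ have sent a message to $p$. Let $R_p=\infty$ if there is no such round. Choose $p\in S'$ with the largest $R_p$, and call that value $R$. Let $F\subseteq\bar S$ be the validators that send to $p$ before round $R$, so $|F|\le j$.

Run $E'$ has the same inputs, but its faulty set is $F\cup(S\setminus\{p\})$, of size at most $m$. The members of $F$ run the protocol, and those of $S\setminus\{p\}$ follow their deaf behaviors. All of them spoil their messages to $p$. By induction on rounds, $p$ receives nothing before round $R$, and the same messages are sent in $E$ and $E'$ up to and including round $R$.

Since $n\ge m+2$, some $u\in\bar S$ is correct in $E'$. Before round $R$, validator $u$ can only decide $b$, while $p$ cannot decide $b$. By agreement, they do not both decide before round $R$. Termination then gives $R<\infty$. By the end of round $R$, each member of $S'$ has been sent at least $j+1$ messages from $\bar S$. So at least $k(j+1)/2$ messages cross in $E'$.

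*Case 2: $k>m$ and $|\bar S|\le m$.* Apply Case 1 to $\bar S$, and note that $w_m(|\bar S|)\ge m+1=w_m(k)$.

*Case 3: both sides have more than $m$ validators.* Here $w_m(k)=m+1$. For bits $a,b$, let $E_{ab}$ be the execution in which $S$ has input $a$, $\bar S$ has input $b$, everyone runs the protocol, and every crossing message is spoiled.

Let $R_{ab}\le\infty$ be the first round by whose end $m+1$ messages have crossed. Let $F_{ab}$ be the senders of crossing messages before that round, so $|F_{ab}|\le m$. There is a timely run with faulty set $F_{ab}$ that equals $E_{ab}$ before round $R_{ab}$ and sends the same messages in that round. If some correct validator does not decide before round $R_{ab}$, then $R_{ab}$ is finite and this run proves the lemma.

Otherwise, for all $a$ and $b$, the validators outside $F_{ab}$ decide a common value in $E_{ab}$, and this value is $a$ when $a=b$. Now $S$ behaves identically in $E_{00}$ and $E_{01}$. So one of $F_{00}\cap S$ and $F_{01}\cap S$ contains the other. As $|S|>m$, some member of $S$ is in neither. It decides 0 in $E_{00}$, and hence in $E_{01}$. Comparing $E_{11}$ with $E_{01}$ in the same way, some member of $\bar S\setminus F_{01}$ decides 1 in $E_{01}$. This is a contradiction. ∎

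Each crossing message puts at least one unit of traffic on a minimum cut around $S$. Lemma 1 therefore gives $T^{\mathcal P}(m)\ge\Phi(m)/2$.

Moreover, for $n\ge m+2$, any deterministic consensus protocol that tolerates $m$ crashes has a run with at most $m$ crashes in which some correct validator decides no earlier than round $m+1$ [4, 5]. Hence $T^{\mathcal P}(m)\ge(m+1)\delta$. Together, the two bounds give:

**Theorem 1.** *On every topology, every deterministic consensus protocol $\mathcal P$ has $T^{\mathcal P}(m)\ge\Psi(m)/3$ for all $0\le m\le f$.*

## 5 Tree Topology

In this section the network is a tree. We delete all switches that lie on no path between validators, which changes neither $\Phi$ nor any congestion. Sec. 5.1 builds the components for one value of $m$, called the *scale*. Sec. 5.2 combines the scales into one protocol.

### 5.1 Known Number of Faults

Fix $m\le f$, and write $q=m+1$ and $\Phi=\Phi(m)$. Every link separates two validators, so $r_e\Phi\ge q$ by Eqn. (1). Define the integers $a_e=\lceil r_e\Phi/q\rceil$. Then $1\le a_e\le 2r_e\Phi/q$.

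A family of paths has *load* $\lambda$ if each link $e$ lies on at most $\lambda a_e$ of them. Thus
$$\text{messages whose paths have load }\lambda\text{ have congestion at most }2\lambda\Phi/q. \tag{2}$$

For a set $X$ of nodes, let $\|X\|$ be its number of validators and $\partial X$ the set of links with exactly one end in $X$. For a set $F$ of links, let $a(F)=\sum_{e\in F}a_e$. Eqn. (1) gives
$$a(\partial X)\ge\|X\|\,(q+1-\|X\|)/q ,$$
which is trivial unless $1\le\|X\|\le q$. We use two consequences:
$$\|X\|\le 3q/4\ \Longrightarrow\ \|X\|\le 4a(\partial X), \tag{3}$$
$$\|X\|\ge q/4\ \Longrightarrow\ q-\|X\|\le 4a(\partial X). \tag{4}$$

#### 5.1.1 Groups (tree; known number of faults)

**Lemma 2.** *The validators can be partitioned into groups $P_1,\dots,P_s$ with $q/2\le|P_i|\le q$, and each group given a node $x_i$, so that the paths from all validators to the nodes of their groups have load 40. The $x_i$ need not be distinct.*

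*Proof.* Root the tree anywhere, and process the nodes bottom-up, marking some as *hubs*. Let $U_x$ consist of $x$ and the nodes reachable downward from $x$ without entering a hub. Make $x$ a hub if $U_x$ contains $\lceil q/2\rceil$ validators whose paths to $x$ have load 16, and assign those validators to $x$. Distinct hubs have disjoint sets $U_x$, so all these paths together have load 16.

*Claim: if $X$ contains no hub, then $\|X\|\le 24\,a(\partial X)$.*

Both sides add over the components of $X$, so assume $X$ is connected. We use induction on its number of nodes. If $\|X\|<3q/4$, the claim follows from (3). So suppose $\|X\|\ge3q/4$.

For $x\in X$, let $X_x$ consist of $x$ and its descendants in $X$. Call $x$ a *break* if it is the top node of $X$, or if the link $e$ above it has $a_e<q/32$. Choose a deepest break $x$ with $\|X_x\|\ge 3q/4$. Let $B\subseteq\partial X$ be the links that leave $X_x$ downward.

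Since $X_x\subseteq U_x$ and $x$ is not a hub, fewer than $q/2$ validators of $X_x$ can be routed to $x$ with load 16. By the integral max-flow min-cut theorem, there is a set $Y\subseteq X_x$ containing $x$ with
$$\|Y\|+16\,a(F)<q/2,$$
where $F$ is the set of links between $Y$ and $X_x\setminus Y$. We may take $Y$ connected, by keeping only the component of $x$.

Then $X_x\setminus Y$ is the disjoint union of the sets $X_z$, where $z$ ranges over the lower ends of the links in $F$. Each such link has $a_e<q/32$, so $z$ is a break. By the choice of $x$, we have $\|X_z\|<3q/4$. Applying (3) to each $X_z$ gives
$$\|X_x\|\le\|Y\|+4a(F)+4a(B)<q/2+4a(B).$$
Since $\|X_x\|\ge3q/4$, it follows that $a(B)>q/16$ and $\|X_x\|<12\,a(B)$.

If $x$ is the top node of $X$, we are done. Otherwise, the link $e$ above $x$ has $a_e<q/32<a(B)/2$. The connected set $X'=X\setminus X_x$ then satisfies
$$a(\partial X')=a(\partial X)-a(B)+a_e\le a(\partial X)-a(B)/2 .$$
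By induction, $\|X\|\le24\,a(\partial X')+12\,a(B)\le24\,a(\partial X)$. This proves the claim.

The claim is the cut condition for routing all unassigned validators to the set of hubs with load 24. Take an integral flow that does so, and assign each validator to the hub that it reaches. The total load is 40.

Every hub now has at least $g=\lceil q/2\rceil$ validators. Split them into groups of sizes between $g$ and $2g-1\le q$, and let the hub be the node of each of these groups. ∎

#### 5.1.2 Teams (tree; known number of faults)

A group may be entirely faulty. We therefore enlarge each group to exactly $q$ members by borrowing from other groups. We use the following theorem.

*Lovász–Cherkassky theorem [23, 24].* Consider a finite multigraph with a set of terminals, in which every other node has even degree. Let $\lambda(y)$ be the least number of edges that separate terminal $y$ from all other terminals. Then there are edge-disjoint paths, each joining two distinct terminals, such that every terminal $y$ is an end of exactly $\lambda(y)$ of them.

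**Lemma 3.** *There are teams $K_i\supseteq P_i$ with $|K_i|=q$, such that the paths from $v$ to $x_i$, over all $i$ and all $v\in K_i$, have load 360.*

*Proof.* There are at least two groups, since $n>q$. Group $i$ needs $d_i=q-|P_i|\le q/2$ more members.

Suppose $X$ contains $x_i$ but no $x_l$ with $l\ne i$, and let $\alpha=a(\partial X)$. We show that $d_i\le80\alpha$. This is clear if $\alpha\ge q/160$, so suppose $\alpha<q/160$.

A validator that is in exactly one of $X$ and $P_i$ has its path from Lemma 2 crossing $\partial X$. So $\|X\|$ and $|P_i|$ differ by at most $40\alpha<q/4$. Hence $\|X\|\ge q/4$, and (4) gives
$$d_i=(q-\|X\|)+(\|X\|-|P_i|)\le4\alpha+40\alpha\le 80\alpha .$$

Now replace each link $e$ by $80a_e$ parallel edges. For each $i$, join a new terminal $y_i$ to $x_i$ by $2q$ parallel edges. All degrees are even. A cut that isolates $y_i$ either contains all $2q$ edges at some terminal, or comes from a set $X$ as above. Therefore $d_i\le\lambda(y_i)\le2q$.

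Take the paths given by the Lovász–Cherkassky theorem. Group $i$ selects $d_i$ of the paths that end at $y_i$. For each selected path whose other end is $y_l$, it borrows one member of $P_l$.

Group $l$ serves its borrowers one after another, lending its members in cyclic order. No borrower takes more than $q/2\le|P_l|$ members, so each borrower gets distinct ones. Thus $|K_i|=q$. Group $l$ lends at most $2q$ times in all, so each of its members is lent at most 4 times.

A member of $P_l$ that is lent to group $i$ can reach $x_i$ via $x_l$. The legs to $x_l$ have load $4\cdot40$. The legs from $x_l$ to $x_i$ have load $2\cdot80$, since each edge-disjoint path is selected at most twice. Adding the original paths gives load $160+160+40=360$. ∎

#### 5.1.3 Collecting Votes (tree; known number of faults)

Number the groups in the order in which a depth-first traversal first visits the $x_i$. For $0\le j<\lceil\log_2s\rceil$, the *level-$j$ pairs* are $(K_i,K_{i+2^j})$, where $i\equiv1\pmod{2^{j+1}}$ and $i+2^j\le s$. For each pair, fix a bijection between the two teams that is the identity on their common members. A validator keeps separate state for each of its teams.

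We use two kinds of rounds.

- In a *team round*, every member of every team sends one message to each teammate. Each path of Lemma 3 serves at most $2q$ messages, so the load is $720q$.
- In a *pair round* at level $j$, one team of each level-$j$ pair sends to the other, along the bijection. The legs between members and the $x_i$ have load 360. The paths from $x_i$ to $x_{i+2^j}$ lie in non-overlapping parts of the traversal, so each link is on at most two of them. The load is thus $360+2q$.

By (2), either round takes time $\delta+O(\Phi)$.

An *item* is an object that anyone can verify, with a numerical *weight*. Invalid items are ignored. To *transfer* from team $K$ to its partner $K'$, each member of $K$ sends its item in a pair round. The recipients forward what they got in a team round, and each member of $K'$ takes the heaviest item that it sees.

Suppose both rounds are timely and there are at most $m$ faults. The $q=m+1$ sender–recipient pairs are disjoint, so one of them has no faulty validator. Therefore:
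$$\text{if all correct members of }K\text{ hold weight}\ge x,\text{ then all correct members of }K'\text{ obtain weight}\ge x. \tag{5}$$

**Lemma 4.** *There are procedures SPREAD and TALLY, with fixed message patterns, that take time $O((\delta+\Phi)\log n)$. If their rounds are timely and there are at most $m$ faults, the following hold.*

*(a) After SPREAD, every correct validator holds an item at least as heavy as any item that a correct validator started with.*

*(b) If all correct validators run TALLY for the same statement $M$, each obtains a certificate for $M$ on $V$. Its count is at least the number of correct validators that signed $M$.*

*Proof.* Both procedures begin with a team round, in which each member of $P_i$ sends its item, or its signature on $M$, to $K_i$. In SPREAD, a team member keeps the heaviest item. In TALLY, it forms a certificate on $P_i$, whose weight is its count.

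Next, for $j=0,1,\dots$, the second team of each level-$j$ pair transfers to the first. In SPREAD, a recipient keeps the heavier of its old and new items. In TALLY, it merges the two certificates.

Let $A_{i,j}$ be the union of the groups $P_l$ with $i\le l<i+2^j$. By (5) and induction, the following holds after $j$ levels for each $i\equiv1\pmod{2^j}$.

- In SPREAD, each correct member of $K_i$ has an item at least as heavy as the initial item of every correct validator in $A_{i,j}$.
- In TALLY, it has a certificate on $A_{i,j}$ whose count is at least the number of correct signers there.

At the end, this holds for $K_1$ with the set $V$. Transfers in the opposite direction, with the levels in reverse order, then bring the result to every team. There are $O(\log n)$ rounds in all. ∎

#### 5.1.4 Replacing the Leader (tree; known number of faults)

Trying $m+1$ leaders in turn, with a TALLY for each, would cost a factor $m$ too much. Instead, a whole group acts as the leader, and its members first agree among themselves.

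They agree on a *key*. This is an item with a value and a weight, and the weight is called its *rank*. Sec. 5.2 says how keys arise. Keys with the same rank and value count as the same key. A set of validators is *sound* if fewer than a third of its members are faulty.

Procedure AGREE$(Q)$ does nothing if $|Q|=1$. Otherwise, let $z=|Q|$ and $\theta=\lceil z/3\rceil-1$, and split $Q$ into halves $Q_1,Q_2$ whose sizes differ by at most 1. For $h=1$ and then $h=2$, the members run the following phase. In each round they accept one message per sender, including themselves.

1. Send your key to all of $Q$. Set your *floor* to the $(\theta+1)$th smallest rank received.
2. If you received $z-\theta$ copies of one key, echo it to all of $Q$. If you get $\theta+1$ echoes of a key, take that key, and be *firm* in this phase if you get $z-\theta$. If no key has $\theta+1$ echoes, take a key of highest rank from step 1.
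3. The members of $Q_h$ run AGREE$(Q_h)$ on copies of their keys.
4. They send the results to all of $Q$. If you are not firm, and more than half of $Q_h$ sends you the same key with rank at least your floor, take it.

**Lemma 5.** *For a group $P$, AGREE$(P)$ takes time $O(q\delta+\Phi\log n)$. Suppose $Q$ is sound, the rounds are timely, and all correct members of $Q$ start AGREE$(Q)$ with keys of rank at least $L$. Then they finish with one common key, of rank at least $L$. If they all start with the same key, they finish with that key.*

*Proof.* Apart from its recursive calls, a call on $z\ge2$ members of $P$ has 6 rounds. By Lemma 2, each has load $80z$, so by (2) it takes time $\delta+O(z\Phi/q)$. There are $|P|-1<q$ such calls, and their sizes sum to $O(q\log n)$. This gives the time bound.

For correctness, use induction on $z$. The case $z=1$ is clear. Otherwise, at most $\theta$ members are faulty, and $z-2\theta\ge\theta+1$. Consider a phase that starts with all correct ranks at least $L$.

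(i) Any two sets of $z-\theta$ members share a correct one, so all correct echoes are for the same key. If a correct member is firm, every correct member gets $\theta+1$ echoes of its key and takes that key in step 2.

(ii) At most $\theta$ received ranks are below $L$, so every correct floor is at least $L$.

(iii) Let $L'$ be the largest correct floor. After step 2, every correct member has rank at least $L'$. Indeed, a key echoed by a correct member was sent in step 1 by $\theta+1$ correct members, so no correct floor exceeds its rank. Likewise, a highest received key has rank at least that of all correct members' keys in step 1, and there are at least $\theta+1$ of those.

By (ii), (iii) and the test in step 4, all correct ranks are still at least $L$ when the phase ends. Also, if the correct members start a phase with the same key, they all become firm and keep it.

At least one half $Q_h$ is sound. By (iii) and induction, its correct members send one key, of rank at least $L'$, in step 4 of phase $h$. They are a majority of $Q_h$, so every correct member that is not firm takes this key. If some correct member is firm, then by (i) and induction this is the key that it already holds. So all correct members agree after phase $h$, and remain in agreement. ∎

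### 5.2 Unknown Number of Faults

The protocol runs *views* $t=1,2,\dots$. Each view has a predetermined scale, and one group $P$ of that scale as its *leader group*. The scale determines the teams used by SPREAD and TALLY. The quorum sizes depend only on $f$.

There are two kinds of keys with value $b$, both certificates on $V$:

- a key of rank 0 is a certificate for $(\mathtt{input},b)$ with count at least $f+1$;
- a key of rank $t\ge1$ is a certificate for $(\mathtt{prepare},t,b)$ with count at least $n-f$.

Each validator remembers a key of the highest rank it has seen. It also has an integer *lock*, initially 0. View $t$ has five phases. A validator that lacks the object needed for a step stays silent in that step.

**(INPUT)** Each validator signs $(\mathtt{input},b)$ for its own input $b$. All run TALLY for $(\mathtt{input},0)$ and for $(\mathtt{input},1)$.

**(NEW-VIEW)** All run SPREAD on their keys.

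**(PROPOSE)** The leader group runs AGREE$(P)$ on its keys. A member that finishes with rank $\ell$ and value $b$ signs $(\mathtt{propose},t,\ell,b)$ and sends the signature to all of $P$. A *proposal* is a key together with a matching certificate for this statement on $P$, with count at least $|P|/3$. All run SPREAD on proposals, which have equal weights.

**(PREPARE)** A validator whose proposal has rank $\ell$ and value $b$ signs $(\mathtt{prepare},t,b)$ if $\text{lock}\le\ell<t$. It runs TALLY for this statement.

**(COMMIT)** A validator that thereby obtains a key of rank $t$ sets its lock to $t$ and signs $(\mathtt{commit},t,b)$. It runs TALLY for this statement, and decides $b$ if the count is at least $n-f$.

**Lemma 6.** *Agreement and validity hold in every run with at most $f$ faults, timely or not.*

*Proof.* A key of rank $t\ge1$ has a correct signer, who saw a key of lower rank with the same value. A key of rank 0 has a correct signer with that input. So the value of every key is the input of a correct validator. Every decided value has a key, which gives validity.

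Two sets of $n-f$ validators share a correct member, who signs at most one $\mathtt{prepare}$ statement per view. So keys of the same positive rank have the same value.

Let $t$ be the first view in which a correct validator decides, and let $b$ be its decision. There is a key of rank $t$ and value $b$, and at least $n-2f\ge f+1$ correct validators set their lock to $t$ in that view. Any key of rank $t'>t$ has one of these validators as a signer. That signer saw a key with the same value and with rank $\ell$, where $t\le\ell<t'$. By induction on $t'$, all keys of rank at least $t$ have value $b$. Hence every correct decision is $b$. ∎

**Lemma 7.** *Suppose a view has scale $m$, its rounds are timely, there are at most $m$ faults, and its leader group is sound. Then all correct validators have decided by the end of the view.*

*Proof.* Let the view be $t$. At least $2f+1$ validators are correct, so $f+1$ of them have the same input. By Lemma 4(b), every correct validator has a key after INPUT.

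Let $L$ be the highest lock of a correct validator. That validator has a key of rank at least $L$. By Lemma 4(a), so does every correct validator after NEW-VIEW.

By Lemma 5, the correct members of $P$ obtain one key, with some rank $\ell\ge L$ and value $b$. No correct validator has yet signed a $\mathtt{prepare}$ statement for view $t$ or later, so $\ell<t$. The correct members of $P$ form a proposal for this key. The faulty members are too few to form a proposal for any other key.

Thus every correct validator obtains a proposal with rank $\ell$ and value $b$, and signs $(\mathtt{prepare},t,b)$. There are at least $n-f$ correct validators. By Lemma 4(b), they all obtain a key of rank $t$, sign $(\mathtt{commit},t,b)$, and decide. ∎

It remains to schedule the views. An *epoch* of scale $m$ has one view for each of the first $\min\{s,6\}$ groups of that scale. These groups are disjoint and contain more than $3m$ validators: six groups contain at least $3(m+1)$, and all the groups together contain $n>3m$. So if there are at most $m$ faults, one of them is sound. By Lemmas 4 and 5, the epoch takes time $O(\log n)\,\Psi(m)$.

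The function $\Psi$ is positive and nondecreasing. For $j=0,1,2,\dots$, give epoch $j$ the scale
$$m_j=\max\{m\le f:\ \Psi(m)\le2^j\,\Psi(0)\}. \tag{6}$$
For all large $j$, we have $m_j=f$. Under partial synchrony, one of these epochs is timely, so Lemma 7 gives termination.

Now consider a timely run with at most $m$ faults. Let $J$ be the first index with $\Psi(m)\le2^J\Psi(0)$. Then $m_J\ge m$, so all correct validators decide by the end of epoch $J$. Since $2^J\Psi(0)<2\Psi(m)$, the time taken is at most
$$O(\log n)\sum_{j\le J}2^j\,\Psi(0)=O(\log n)\,\Psi(m).$$
We have proved:

**Theorem 2.** *In the model of Sec. 3, every tree has a deterministic protocol $\mathcal P$, with a fixed message pattern, that solves consensus under partial synchrony for $n\ge3f+1$. It satisfies $T^{\mathcal P}(m)=O(\log n)\,\Psi(m)$ for all $0\le m\le f$, with an absolute constant.*

Only the INPUT phase uses the fact that values are bits. Suppose instead that each correct validator starts with a block digest whose validity anyone can check. Omit INPUT, and treat each valid digest as a key of rank 0. The same protocol then agrees on a valid digest, within the same time.

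**Analysis (tree).**

*Clique.* For a star with link rate $r_v$, we have $c(S)=r_v\min\{|S|,n-|S|\}$. Since $n\ge2m+2$, we have $w_m(k)\le(m+1)\min\{k,n-k\}$, with equality at $k=1$. So
$$\Psi(m)=(m+1)(\delta+1/r_v). \tag{7}$$
The consensus time is then $O((m+1)(\delta+1/r_v)\log n)$. The linear growth in $n$ found in [1] is therefore a property of HotStuff and IBFT. It is not needed for consensus when faults are few.

*Racks.* Suppose two or more racks, of $k$ validators each, are joined to one core switch by uplinks of rate $r_u$. If the validators' own links are fast enough, only cuts made of uplinks matter, and $\Phi(m)=w_m(k)/r_u$. This rises from $k/r_u$ at $m=k-1$ to $k(k+2)/r_u$ at $m=2k$. For two sites of $n/2$ validators, it is only $(m+1)/r_u$ for all $m\le f$.

*Timer.* By Eqn. (6), the time allowed for an epoch starts at $O(\log n)\,\Psi(0)$ and doubles, as in exponential backoff. In the protocols of [1], however, a doubling gets past just one faulty leader. Here, it pays for the largest scale that the topology can support in that time.

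Can the factor $\log n$ be dropped from Theorem 2? Not in general.

**Proposition 1.** *On a star with link rate $r_v$, any deterministic protocol that is correct under partial synchrony has $T^{\mathcal P}(0)\ge\ln(f+1)/r_v$.*

*Proof.* Take the timely run with no faults and all inputs 0, and fix a validator $p$. Let $C$ consist of $p$ and all validators from which a chain of messages, in increasing rounds, reaches $p$ by the time it decides. Let $z_i$ be the largest number of messages that a validator receives in round $i$. Over the rounds up to $p$'s decision, $|C|\le\prod_i(1+z_i)\le\exp(\sum_iz_i)$, and these rounds take time at least $\sum_iz_i/r_v$. So it suffices to show that $|C|>f$.

Suppose $|C|\le f$. Change the inputs outside $C$ to 1. Lose all messages, except those on the chains and those within $V\setminus C$. Then $p$ still decides 0. The validators outside $C$ cannot distinguish this from a timely run in which $C$ is faulty and silent, so they eventually decide 1. Making all later rounds timely gives a run that violates agreement. ∎

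For $\delta\le1/r_v$ and $f=\Theta(n)$, this bound is $\Omega(\log n)\,\Psi(0)$.

## 6 Non-tree Topology

### 6.1 Link Bottlenecks

We use the following result of Harrelson, Hildrum and Rao [26], which builds on Räcke [25]. For every undirected network $G$ with $N$ nodes, there is a tree $\mathcal T$ with link rates, whose leaves are the nodes of $G$, such that
$$\mathrm{cong}_{\mathcal T}(D)\le\mathrm{cong}_G(D)\le\rho\,\mathrm{cong}_{\mathcal T}(D),\qquad\rho=O(\log^2N\log\log N), \tag{8}$$
for every set $D$ of (possibly fractional) demands between nodes of $G$.

A maximum flow in $G$ from $S$ to $V\setminus S$ is a set of demands with total size $c_G(S)$ and congestion at most 1. By the first inequality in (8), it also fits in $\mathcal T$. Hence $c_{\mathcal T}(S)\ge c_G(S)$ for all $S$, and $\Psi_{\mathcal T}(m)\le\Psi_G(m)$.

Now take the protocol of Theorem 2 for $\mathcal T$, and run it on $G$. By the second inequality in (8), each round becomes at most $\rho$ times longer. Together with Theorem 1, this gives our main result.

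**Theorem 3.** *In the model of Sec. 3, every topology with $N$ nodes has a deterministic protocol $\mathcal P$, with a fixed message pattern, that solves consensus under partial synchrony for $n\ge3f+1$ and satisfies*
$$T^{\mathcal P}(m)=O(\log n\,\log^2N\,\log\log N)\,\Psi(m)\qquad\text{for all }0\le m\le f .$$
*Hence, for every $m$, it is within a factor $O(\log n\log^2N\log\log N)$ of every deterministic consensus protocol on that topology. This includes protocols designed only for timely runs with at most $m$ faults.*

### 6.2 Switch Bottlenecks

In [1], the bottlenecks are validators and switches, and links are unlimited. We now consider that variant. Each validator sends or receives $r_v$ messages per unit time, and each switch relays $r_s$. Congestion is defined by these loads. The two topologies are as follows.

A *Folded-Clos* has three levels of $\nu_e$ switches, with the edge switches in level 1. Levels 1 and 2 are divided into pods, each a complete bipartite graph with $\nu_{12}$ switches per side. Level 3 is divided into $\nu_{12}$ equal planes. The $j$th level-2 switch of each pod is linked to every switch of plane $j$.

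A *Dragonfly* has $\nu_s=\nu_d(\nu_d+1)$ switches, divided into $\nu_d+1$ cliques of size $\nu_d$. Any two cliques are joined by one global link, and each switch is on one global link. Validators may attach to any switch.

Let $k$ be the largest number of validators on one edge switch.

**Theorem 4.** *On either topology, with these validator and switch rates, every deterministic consensus protocol has*
$$T^{\mathcal P}(m)=\Omega\Big((m+1)\Big(\delta+\frac1{r_v}+\frac{\min\{k,m+1\}}{r_s}\Big)\Big)$$
*for $0\le m\le f$. There is one partially synchronous protocol, as in Theorem 2, that for all these $m$ has*
$$T^{\mathcal P}(m)=O\Big((m+1)\Big(\delta+\frac1{r_v}+\frac{k}{r_s}\Big)\log n\Big).$$

*Proof.* The round bound gives $(m+1)\delta$. Lemma 1 does not depend on the network, and for $|S|=1$ it gives $(m+1)/(2r_v)$.

Next, let $S$ consist of $\min\{k,\lceil(m+1)/2\rceil\}$ validators on one edge switch. Then $w_m(|S|)\ge(m+1)\min\{k,m+1\}/4$, and every crossing message passes through that switch. Lemma 1 thus gives the third term of the lower bound.

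For the upper bound, consider a round in which each validator sends and receives at most $z$ messages in total. Each edge switch is the source of at most $kz$ messages, and the destination of at most $kz$.

On the Folded-Clos, split each message evenly over all level-3 switches. By symmetry, each switch relays at most $kz$ messages upward and $kz$ downward.

On the Dragonfly, split each message evenly over all $\nu_s$ switches as intermediate points, as in Valiant's routing [28]. Each of the two legs has at most $kz/\nu_s$ traffic per ordered pair of switches. Route a pair directly if it is within one clique, and otherwise over the global link between its two cliques. A switch is an endpoint for at most $2\nu_s$ pairs, and its global link serves $2\nu_d^2\le2\nu_s$ pairs. So it relays at most $4kz$ messages per leg.

In both cases, the round has congestion at most $\max\{z/r_v,\ 8kz/r_s\}$. This is at most $8z/r^*$, where $1/r^*=1/r_v+k/r_s$. So no round is more than 8 times longer than on a star with link rate $r^*$. Run the protocol of Theorem 2 for that star, and apply Eqn. (7). ∎

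**Analysis (Dragonfly and Folded-Clos).** The two bounds are within a factor $O(\log n)$ whenever $k=O(m+1)$. For bounded $k$, this holds for every $m$. In that case, [1] finds that HotStuff and IBFT both take time linear in $n$ with no faults, while the upper bound here is logarithmic in $n$ for each fixed $m$. The topology enters our bounds only through $k$.

## 7 Conclusions

For deterministic protocols on link-capacitated networks, Eqn. (1) gives the optimal consensus time up to polylogarithmic factors. We highlight three consequences.

- The fault tolerance $f$ does not appear in Eqn. (1). Guarding against $f$ Byzantine faults and untimely rounds costs only a polylogarithmic factor over a synchronous protocol that knows $m$.
- A cut must carry about $m$ messages for each validator behind it when there are at most $m/2$ such validators. When both sides have more than $m$ validators, Eqn. (1) charges it only $m+1$ messages in all.
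- A fixed message pattern is enough. Adapting the pattern to observed faults can gain at most a polylogarithmic factor.

The results have limits. The constants are large, and we make no claim that the protocol beats HotStuff or IBFT at the sizes simulated in [1]. The time bounds are for one consensus instance, in a run that is timely from the start, and they exclude the dissemination of block contents. All rounds have the same latency $\delta$, which suits a datacenter better than a wide-area network.

For rate-limited switches, we have treated only two topologies, and a gap remains when $k$ is much larger than $m$. A formula like Eqn. (1) for arbitrary switch rates, or for unequal latencies, remains open.
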